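# The Cost of Truthful Revelation in Meshed Electricity Networks

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how much social welfare a truthful, voluntary and self-financing electricity market can guarantee under DC power flow. The linear coefficients of costs and utilities are private, with finite priors that are independent across participants. The answer is governed by one integer $\kappa$, the largest number of regions in a trade that Kirchhoff's laws make irreducible. In the worst case over line limits and economies, the best mechanism attains a fraction $e^{-\kappa+O(\log\kappa)}$ of the optimal welfare, and full efficiency requires a subsidy of exactly $\kappa-1$ times that welfare. For almost all admittances, $\kappa$ depends only on the graph. We give a spanning-tree formula for it and evaluate it, up to a constant factor, on every 2-connected graph. In particular, on every 2-connected graph of minimum degree at least three, and for almost all admittances, the guarantee is exponentially small in the number of regions. Over networks of $m$ identical lines, the worst-case guarantee is $\Theta(m^{-1/2})$. The negative results persist under lossy AC power flow with unit voltage magnitudes and small angle limits.

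## I. INTRODUCTION

When cost and utility curves are known, nodal prices support the welfare-maximizing dispatch of a DC network [2], [3]. Chasparis, Rantzer and Jörnsten [1] developed this idea for regions that choose their own phase angles. They closed by observing that participants need not declare their curves honestly, and suggested that a market which rewards truthful revelation would remove the deviations from the social optimum. This paper asks how far any such market can go, and how the answer depends on the grid.

We require a market to be *truthful*, *voluntary* and *self-financing*. These requirements already exclude exact efficiency for one buyer and one seller [4]. In ordinary markets, however, the damage is bounded. A constant fraction of the optimal welfare is attainable in bilateral trade [5], and the sharp constant $1/2$ [6] extends to matching markets [7] and to multidimensional types [8]. These theorems assume that trades are bilateral and that any of them can be cancelled without harm. Kirchhoff's voltage law violates this assumption, since one trade may be feasible only because of the counterflow of another.

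We introduce the *trade order* $\kappa$ of a network and prove the following, for independent finite priors on the linear coefficients of the curves.

a) *The trade order determines the cost of truthfulness.* Fix any graph and admittances, and take the worst case over line limits and economies. The attainable fraction of the optimal welfare lies between $\kappa^{-3/2}e^{-\kappa-1}$ and $\kappa e^{1-\kappa}$. The subsidy needed for full efficiency is exactly $\kappa-1$ times the optimal welfare (Theorem 6.1).

b) *Every highly meshed graph has a large trade order.* Trees have $\kappa=2$. On any 2-connected graph, for almost all admittances, $\kappa$ is within a constant factor of the number of nodes, where each chain of degree-two nodes counts once (Theorem 4.1).

c) *Identical lines obey a square-root law.* The exponential loss requires very unequal lines. With $m$ identical lines, a fraction $1/(4\sqrt m)$ is always attainable, and this order cannot be improved even on planar networks (Theorem 6.2).

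Thus the constant guarantee of [5]–[8] fails in power networks, and the voltage law is the reason.

It is known that loops can make multilateral trades necessary [9], while bilateral trades suffice on trees [10]. The budget of the Vickrey–Clarke–Groves (VCG) mechanism in electricity markets is studied in [11], [12], and sharp subsidy bounds for buyer–seller matching networks appear in [13]. The efficient, budget-balanced design of [14] uses Nash implementation, a different requirement from ours. Extreme points of DC flow polytopes are described by generalized spanning trees in [15]. To our knowledge, no earlier work determines the attainable welfare or the necessary subsidy in terms of the electrical network.

Several tools are borrowed. Our positive results use the duality of [16] together with the Markov-chain and thinning argument of Bergemann et al. [8], to which we add a coupling for trades with many parties. That many indispensable participants obstruct agreement is the insight of Mailath and Postlewaite [17], and for $\kappa=2$ our upper bound is the constant $2/e$ of [18]. The energy estimate in Lemma 5.1 is standard for electrical flows; see, e.g., [19].

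Section II fixes notation, and Section III formulates the problem. Section IV computes the trade order, and Section V turns decompositions of a dispatch into mechanisms. Section VI proves the welfare and subsidy bounds, and Section VII lists open questions.

## II. TERMINOLOGY

### A. Graph

Throughout, $\mathfrak G=(\mathcal I,\mathcal L)$ is a simple connected graph with $n\ge2$ nodes (regions) and $m$ links. Links are oriented arbitrarily, and $B$ is the incidence matrix, so that $(B\phi)_e=\phi_i-\phi_j$ for $e=(ij)$.

A *junction* is a node of degree at least three. A *chain* is a connected component of the subgraph induced by the nodes of degree two. We write $J(\mathfrak G)$ for the number of junctions, and $\nu(\mathfrak G)$ for the number of junctions plus the number of chains.

### B. Elementary vectors

*Definition 2.1 (Elementary vector):* A nonzero vector of a subspace $\mathcal S\subseteq\mathbb R^d$ is *elementary* if every vector of $\mathcal S$ whose support lies in its support is a multiple of it.

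*Proposition 2.1 (Conformal decomposition [20]):* Every nonzero $v\in\mathcal S$ is a finite sum of elementary vectors of $\mathcal S$, each of whose nonzero coordinates has the sign of the corresponding coordinate of $v$.

## III. SOCIAL WELFARE UNDER PRIVATE INFORMATION

### A. DC optimal power flow

Link $e$ has an admittance $y_e>0$ and a limit $t_e\in(0,\infty]$. Phase angles $\phi\in\mathbb R^{\mathcal I}$ generate the flows $f_e=y_e(B\phi)_e$ and the injections $w=B^Tf$. We call $(w,f)$ a *state*. The states form a vector space, and each $w$ with zero sum belongs to exactly one state.

An *economy* has finitely many *units*, each located at a node. Unit $u$ is a generator ($\sigma_u=1$) or a load ($\sigma_u=-1$), and runs at a level $x_u\in[0,\bar x_u]$ with $\bar x_u<\infty$. A dispatch $x$ injects $w_i(x)=\sum_{u\text{ at }i}\sigma_ux_u$. It is *feasible* if $w(x)$ has zero sum and the corresponding flow $f(x)$ satisfies $|f_e(x)|\le t_e$ for all $e$. The feasible set $\mathcal X$ is a polytope containing $0$.

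The payoff of unit $u$ is
$$v_u(x_u)=\theta_ux_u-h_u(x_u),$$
where $h_u$ is public, continuous and convex, with $h_u(0)=0$. The coefficient $\theta_u$ is private. It is nonnegative for a load and nonpositive for a generator. This covers the quadratic curves of [1] with private linear terms and finite capacities.

The units are partitioned among *participants* $a\in\mathcal A$, such as firms or whole regions. The *type* $\theta_a$ lists the coefficients of the units of $a$, and $x_a$ lists their levels. Types are independent and have known, finitely supported priors $P_a$. The coordinates of one type may be correlated. The optimal, or *first-best*, welfare is
$$\mathrm{FB}\triangleq\mathbb E\max_{x\in\mathcal X}\sum_uv_u(x_u).$$

### B. Mechanisms

A *mechanism* maps reported types to payments and to a possibly random feasible dispatch. Participants maximize their expected payoff net of payments. Under truthful reporting, let $U_a(s)$ be the expected net payoff and $X_a(s)$ the expected value of $x_a$, both given $\theta_a=s$.

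*Definition 3.1 (Admissible mechanism):* A mechanism is *admissible* if it is truthful and voluntary, i.e., for all $a,s,s'$,
$$U_a(s)\ge U_a(s')+(s-s')\cdot X_a(s'),\qquad U_a(s)\ge0.\tag{1}$$

Let $W$ denote the expected welfare of the mechanism. The operator's expected revenue is
$$\mathrm{Rev}=W-\sum_a\mathbb E\,U_a(\theta_a).\tag{2}$$
The *second-best* welfare $\mathrm{SB}$ is the supremum of $W$ over admissible mechanisms with $\mathrm{Rev}\ge0$.

By the revelation principle, $\mathrm{SB}$ bounds the welfare of every Bayes–Nash equilibrium without expected deficit, in every market game that has feasible outcomes and allows participants to abstain. This includes the power flow game of [1] under any price-setting rule with these properties.

### C. Objective

Consider economies with $\mathrm{FB}>0$. Let $\mathrm{eff}(\mathfrak G,y,t)$ be the infimum of $\mathrm{SB}/\mathrm{FB}$ over them, and let $\mathrm{eff}(\mathfrak G,y)\triangleq\inf_t\mathrm{eff}(\mathfrak G,y,t)$.

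The *relative subsidy* of an economy is the infimum of $-\mathrm{Rev}/\mathrm{FB}$ over admissible mechanisms with $W=\mathrm{FB}$. Let $\mathrm{sub}(\mathfrak G,y)$ be its supremum over limits and economies.

*Problem 3.1:* Express $\mathrm{eff}$ and $\mathrm{sub}$ in terms of the network.

## IV. ELEMENTARY TRADES

### A. The trade order

*Definition 4.1 (Trade order):* An *elementary trade* is an elementary vector $(w,f)$ of the space of states. Its *active* nodes are those with $w_i\ne0$. The *trade order* $\kappa(\mathfrak G,y)$ is the largest number of active nodes of an elementary trade. We set $\kappa(\mathfrak G)\triangleq\max_y\kappa(\mathfrak G,y)$.

Clearly $2\le\kappa\le n$. For $K\subseteq\mathcal I$ and $Z\subseteq\mathcal L$, let $\mathcal S(K,Z)$ be the space of states with $w=0$ outside $K$ and $f=0$ on $Z$. Call $(K,Z)$ *rigid* if $|Z|=|K|-2$ and $\mathcal S(K\setminus i,Z)=\{0\}$ for all $i\in K$.

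*Lemma 4.1 (Rigid pairs):* A set $K$ is the active set of an elementary trade if and only if $(K,Z)$ is rigid for some $Z$. For a rigid pair, $\mathcal S(K,Z)$ is spanned by such a trade.

*Proof:* Let $(K,Z)$ be rigid. The space $\mathcal S(K,Z)$ is defined by $n-2$ equations in a space of dimension $n-1$, so it is nonzero. Adding any one equation $w_i=0$, $i\in K$, reduces it to zero. It is therefore spanned by one state with active set $K$, and this state is elementary.

Conversely, take an elementary trade with active set $K$, and let $Z_0$ be its set of links without flow. Then $\mathcal S(K,Z_0)$ has dimension one, while $\mathcal S(K,\emptyset)$ has dimension $|K|-1$. Some $|K|-2$ links of $Z_0$ thus define the same line, and they form a rigid pair with $K$. ■

*Proposition 4.1 (Spanning-tree formula):* The following hold:

(1) $\kappa(\mathfrak G)$ is the largest size of a node set $K$ for which some set $Z$ of $|K|-2$ links has this property: for each $i\in K$ there is a spanning tree $T\supseteq Z$ such that every component of $T-Z$ contains exactly one node of $K\setminus i$;

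(2) $\kappa(\mathfrak G,y)=\kappa(\mathfrak G)$ for all $y$ outside the zero set of a nonzero polynomial;

(3) $\kappa(\mathfrak H)\le\kappa(\mathfrak G)\le2(m-n+2)$ for every connected subgraph $\mathfrak H$ with at least two nodes. In particular, trees have $\kappa=2$.

*Proof:* (1)–(2) Fix the phase at one node $o$, and let $|Z|=|K|-2$. Then $\mathcal S(K\setminus i,Z)$ is defined by a square system in the other $n-1$ phases. Expanding the rows $w_j=\sum_eB_{ej}y_e(B\phi)_e$ by multilinearity gives its determinant as
$$\sum_F\pm\Big(\prod_{e\in F}y_e\Big)\det B[F,\mathcal I\setminus(K\setminus i)]\,\det B[F\cup Z,\mathcal I\setminus o],$$
where $F$ ranges over the subsets of $\mathcal L\setminus Z$ of size $n-|K|+1$.

The first minor is nonzero exactly when $F$ is a spanning forest with one node of $K\setminus i$ in each component. The second is nonzero exactly when $F\cup Z$ is a spanning tree. Different sets $F$ give different monomials. Hence $(K,Z)$ is rigid for some $y$ if and only if it has the property in (1). In that case it is rigid wherever the product of these $|K|$ nonzero polynomials does not vanish. Lemma 4.1 gives both claims.

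(3) The first inequality follows from (1) by extending spanning trees of $\mathfrak H$ to $\mathfrak G$.

For the second, take an elementary trade with $k$ active nodes. Each component of its flow-carrying links contains at least two active nodes, so there are at most $k/2$ components. Any injection on the active nodes that is balanced in each component can be routed within the components. The solutions of $B^Tf'=w'$ supported in the support of the trade therefore form a space of dimension at least $k/2$. The voltage law adds $m-n+1$ equations and leaves dimension one. Thus $k/2\le m-n+2$. ■

### B. Meshed networks

*Theorem 4.1:* If $\mathfrak G$ is 2-connected, then
$$\max\Big\{\frac{J(\mathfrak G)}8,\frac{\nu(\mathfrak G)}{18}\Big\}\le\kappa(\mathfrak G)\le4\nu(\mathfrak G).$$

That is, however the loops are arranged, generic admittances allow an irreducible trade whose size is comparable to that of the whole grid. The proof chooses the phase angles first and the admittances afterwards.

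*Lemma 4.2 (Level sets):* Let $\phi$ be nonconstant, with connected level sets. Suppose that in each level set other than the lowest and the highest we can choose one node, its *pivot*, that has both a lower and a higher neighbor. Let $K$ be the set of non-pivot nodes that have a neighbor at another level. Then $\kappa(\mathfrak G)\ge|K|$.

*Proof:* Each link between different levels extends, through pivots, to a descending path with both ends in $K$. Choose one such path for each of these links, and superpose the paths with positive weights to obtain a flow $f$.

Nodes outside $K$ have zero injection. Each node of $K$ is an end of some chosen path, so its injection is a nonzero linear function of the weights. Choose the weights so that none of these injections vanishes. Set $y_e=f_e/(B\phi)_e>0$ on links between levels, and $y_e=1$ elsewhere. Then $\phi$ generates a state with active set $K$.

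Let $\phi'$ generate a state whose support lies in the support of this one. Then $\phi'$ is constant on each level set of $\phi$, and at each pivot it equals a weighted average of its values at the neighbors. After subtracting an affine function of $\phi$, it vanishes on the lowest and highest levels.

If $\max\phi'>0$, consider the lowest level on which the maximum is attained. Its pivot has a neighbor with a smaller value of $\phi'$, which contradicts the averaging property. The same argument applies to $-\phi'$. Hence $\phi'=0$, and the state is elementary. ■

*Proof of Theorem 4.1:* A cycle has $\nu=1$ and $2\le\kappa\le4$ by Proposition 4.1. Assume that $\mathfrak G$ is not a cycle. It then has at least two junctions, and each chain is a path between two distinct junctions.

*Upper bound.* Suppose that an elementary trade has five successive active nodes on one chain. The flow is constant on each of the four stretches between them. One of the first two stretches carries flow, since the second node is active. Likewise, one of the last two does.

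Let $\phi'$ rise from $0$ to $1$ with constant flow along the former stretch, stay at $1$ until the latter, fall to $0$ with constant flow along it, and vanish elsewhere. Its state is supported within the trade and has at most four active nodes, a contradiction. So each chain has at most four active nodes, and $\kappa\le4\nu$.

*Lower bound.* Given two distinct nodes of a 2-connected graph, there is a numbering $1,\dots,n$ that starts at one and ends at the other, in which every other node has a lower and a higher neighbor [21]. Take both ends to be junctions. The numbering is then monotone along each chain.

Call the highest lower neighbor of a node $j>1$ its *parent*. For $i<n$, let $c_i$ be the number of children of $i$, and let $d_i\ge1$ be its number of higher neighbors. Put
$$g_i=\min\{c_i,d_i-1\},\qquad N=\sum_{i<n}g_i.$$
Since $g_i=c_i-1+\mathbf 1\{c_i<d_i\}$ and $\sum_{i<n}c_i=n-1$, we also have $N=|\{i<n:c_i<d_i\}|$. A node with $d_i\ge2$ satisfies $c_i<d_i$ or $g_i\ge1$, so there are at most $2N$ such nodes.

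Every junction has two higher or two lower neighbors. After reversing the numbering if necessary, we therefore have $J\le4N$. The lowest node of each chain is a child of a junction, and $c_i\le g_i+1$, so there are at most $N+J$ chains. Thus $\nu\le9N$.

Select $g_i$ children of each node $i$, and discard node $n$ if it is selected. Split the selected nodes by the parity of their depth in the parent tree, and let $M$ be the larger class. Then $|M|\ge(N-1)/2$, and no node of $M$ has its parent in $M$. Define
$$\phi_j=\begin{cases}\mathrm{parent}(j),&j\in M,\\ j,&j\notin M.\end{cases}$$
Each level set consists of a node $i\notin M$ and its children in $M$, so it is connected.

Let $i\notin M$ and $i<n$. As $g_i<d_i$, some neighbor $j>i$ is not a child of $i$ in $M$. Since $\mathrm{parent}(j)\ge i$, it follows that $\phi_j>i$. Any neighbor $j<i$ has $\phi_j<i$. Hence the nodes outside $M\cup\{1,n\}$ can serve as pivots, and nodes $1$ and $n$ have neighbors at other levels.

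Finally, each $j\in M$ has a neighbor $j'>j$, for which $\phi_{j'}\ge j>\phi_j$. Lemma 4.2 yields $\kappa(\mathfrak G)\ge|M|+2\ge N/2$. ■

## V. DECOMPOSITION

### A. Decomposing a dispatch

*Definition 5.1 (Decomposability):* Let $k\ge2$ and $\Gamma\ge1$. The set $\mathcal X$ is *$(k,\Gamma)$-decomposable* if every $x\in\mathcal X$ is a finite sum of nonnegative vectors $x^j$, each with at most $k$ nonzero entries, such that $\Gamma^{-1}\sum_j\xi_jx^j\in\mathcal X$ for all $\xi_j\in[0,1]$.

When all limits are finite, define
$$\Lambda\triangleq\frac{\sum_et_e^2/y_e}{\min_et_e^2/y_e}.$$
For identical lines, $\Lambda=m$.

*Lemma 5.1 (Two decompositions):* The set $\mathcal X$ is $(\kappa(\mathfrak G,y),1)$-decomposable. For finite limits, it is also $(2,\sqrt\Lambda)$-decomposable.

*Proof:* Apply Proposition 2.1 to $(x,f(x))$ in the space of all pairs $(x',f')$ for which $(w(x'),f')$ is a state. In any combination of the summands with coefficients in $[0,1]$, each coordinate lies between zero and its original value. Such a combination is therefore feasible.

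Suppose that a summand uses two units at one node. These two units alone support a nonzero vector of the space, so the summand uses no others. Otherwise the summand uses at most one unit per node. Every state supported within its state then lifts to a vector supported within the summand. Its state is thus an elementary trade, and it uses at most $\kappa$ units.

For the second claim, use instead the larger space defined by $B^Tf'=w(x')$. This is the circulation space of the graph obtained by adding a ground node and one arc to it for each unit. Its elementary vectors are cycles, which use at most two units.

A combination $x'$ of the summands with coefficients in $[0,1]$ is carried by some flow $f'$ with $|f'_e|\le t_e$. The physical flow minimizes $\sum_ef_e^2/y_e$ among all flows with the same injections (Thomson's principle). Hence
$$\frac{f_e(x')^2}{y_e}\le\sum_{e'}\frac{t_{e'}^2}{y_{e'}}\le\Lambda\frac{t_e^2}{y_e},$$
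and $x'/\sqrt\Lambda$ is feasible. ■

### B. The dual problem

The next lemma adapts the dual description in [8], [16] to divisible quantities and convex costs. Let $\mathcal Q_a$ be the set of Markov generators $Q_a$ on the support of $P_a$ that satisfy $P_aQ_a\le P_a$, where $P_a$ is a row vector. For $b\in(0,1)$, define the *virtual type*
$$\psi_a\triangleq(I-bQ_a)\iota,\qquad\text{where }\iota(s)=s.$$

*Lemma 5.2 (Strong duality):* We have
$$\mathrm{SB}=\inf_{b,\,Q_a\in\mathcal Q_a}\ \frac1{1-b}\,\mathbb E\max_{x\in\mathcal X}\Big[\sum_a\psi_a(\theta_a)\cdot x_a-\sum_uh_u(x_u)\Big].\tag{3}$$
Moreover,
$$P_ae^{zQ_a}\le e^zP_a\quad(z\ge0),\qquad\int_0^\infty e^{-z}e^{bzQ_a}\psi_a\,dz=\iota.\tag{4}$$

*Proof:* Replace a random dispatch by its mean, and adjust the payments so that each $U_a$ is unchanged. This preserves (1) and does not lower $W$ or $\mathrm{Rev}$. We may thus use deterministic dispatch rules $x(\cdot)$, which form a compact convex set.

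Given a rule, consider the minimum of $\sum_a\mathbb EU_a$ subject to (1), taken as $+\infty$ if (1) is infeasible. By linear programming duality, it is the supremum of
$$R_\tau\triangleq\sum_a\sum_{s\ne s'}\tau_a(s,s')\,(s-s')\cdot X_a(s')$$
over all $\tau\ge0$ with $\sum_{s'}[\tau_a(s,s')-\tau_a(s',s)]\le P_a(s)$. By (2),
$$\mathrm{SB}=\max_{x(\cdot)}\ \inf_{\alpha>0,\,\tau}\,[W+\alpha(W-R_\tau)].$$
The bracket is continuous and concave in $x(\cdot)$. It is affine in $(\alpha,\alpha\tau)$, which ranges over a convex set. The minimax theorem [22] lets us exchange the maximum and the infimum.

Put $b=\alpha/(1+\alpha)$, and let $Q_a(s',s)=\tau_a(s,s')/P_a(s')$ for $s\ne s'$. The constraint on $\tau$ becomes $P_aQ_a\le P_a$, and $R_\tau=\mathbb E\sum_a(Q_a\iota)(\theta_a)\cdot x_a$. This gives (3).

Since $e^{zQ_a}$ has nonnegative entries, $\frac d{dz}P_ae^{zQ_a}\le P_ae^{zQ_a}$, which gives the first part of (4). The second part is the integral formula for $(I-bQ_a)^{-1}$. ■

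### C. From trades to mechanisms

Set $\gamma_2=1/4$, and $\gamma_k=k^{-3/2}e^{-k-1}$ for $k\ge3$.

*Lemma 5.3 (Clocks):* Fix $k\ge2$, $b\in(0,1)$ and a finite index set. There are jointly distributed *clocks* $z_a\ge0$, one for each index, and *weights* $\omega_T\in[0,1]$, one for each $k$-subset $T$, such that
$$\mathbb E\Big[\omega_T\,e^{-b\sum_{a'\in T}z_{a'}}\,G(z_a)\Big]=\gamma_k(1-b)\int_0^\infty G(z)e^{-z}dz\tag{5}$$
for all $T$, all $a\in T$ and all bounded measurable $G$.

*Proof:* For $k=2$ we use the antithetic clocks of [8]. Draw $\xi\in(0,1)$ with density $(\xi(1-\xi))^{-b}/C$. Since $(\xi(1-\xi))^{-b}\le\xi^{-b}+(1-\xi)^{-b}$, the normalizing constant satisfies $C\le2/(1-b)$. Give each index an independent fair color, and set $z_a=-\log\xi$ or $z_a=-\log(1-\xi)$ according to its color. Let $\omega_T=(1-b)C/2$ if $T$ has both colors, and $\omega_T=0$ otherwise. Then (5) holds.

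For $k\ge3$, let $j=k-1$. The uniform law on $\{z\in\mathbb R_+^j:\sum z_i\le j\}$ has density $j!/j^j$ and marginals $q(z)=(1-z/j)_+^{j-1}$. The function $e^zq(z)$ is largest at $z=1$. Using $e\le(1+\frac1{j-1})^{j-1/2}$, we obtain
$$e^zq(z)\le\Big(1+\frac1{j-1}\Big)^{1/2}\le\frac kj.$$
Hence $r(z)=ke^{-z}-jq(z)$ is a probability density, with $r(z)\le ke^{-z}$.

On $\mathbb R_+^T$, let $\mathbf 1_a$ be the indicator of $\sum_{a'\ne a}z_{a'}\le j$, and define the density
$$\mu(z)=\frac{j!}{k\,j^j}\sum_{a\in T}r(z_a)\mathbf 1_a.$$
Each of its marginals is $(r+jq)/k=e^{-z}$.

Draw all clocks independently with density $p(z)=\frac jke^{-z}+\frac{1-b}ke^{-(1-b)z}$. Expand the product below, keeping only the terms in which the second summand of $p$ occurs exactly once. Since $(j/k)^j\ge1/e$ and $j!\le e\sqrt j\,(j/e)^j$,
$$\prod_{a\in T}p(z_a)e^{-bz_a}\ge\frac{1-b}{ek}e^{-2j}\sum_{a\in T}e^{-z_a}\mathbf 1_a\ge\frac{1-b}{ek}e^{-2j}\frac{j^j}{j!}\mu(z)\ge\gamma_k(1-b)\mu(z).$$
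Let $\omega_T$ be the last expression divided by the first. Then $\omega_T\in[0,1]$, and (5) follows from the marginals of $\mu$. ■

*Proposition 5.1 (Welfare guarantee):* If $\mathcal X$ is $(k,\Gamma)$-decomposable, then $\mathrm{SB}\ge(\gamma_k/\Gamma)\,\mathrm{FB}$.

*Proof:* Fix $b$ and the generators in (3). Add $k$ dummy indices to $\mathcal A$. For each profile $\theta$, decompose an optimal dispatch as $x^*=\sum_jx^j$, and choose $k$-sets $T_j$ that contain the owners of the units used by $x^j$.

Draw $\theta$ from the prior, and independently draw the clocks and weights of Lemma 5.3. Then perform the following steps independently for each index $a$:

- Draw $\chi_a\in\{0,1\}$, equal to $1$ with probability $e^{-bz_a}$.
- If $a\in\mathcal A$ and $\chi_a=1$, draw $\theta'_a$ from $e^{bz_aQ_a}(\theta_a,\cdot)$.
- If $a\in\mathcal A$ and $\chi_a=0$, draw $\theta'_a$ proportionally to $P_a-e^{-bz_a}P_ae^{bz_aQ_a}$, which is nonnegative by (4).

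Given the clocks and weights, the $\theta'_a$ are independent with laws $P_a$. Thus $\theta'$ has the prior law. The dispatch
$$x'=\Gamma^{-1}\sum_j\omega_{T_j}\Big(\prod_{a\in T_j}\chi_a\Big)x^j$$
is feasible and satisfies $0\le x'\le x^*$.

Let $\rho=\gamma_k(1-b)/\Gamma$, let $u$ be a unit of $a$, and let $\psi_u$ be the corresponding coordinate of $\psi_a$. Apply (5) to each $x^j$ that uses $u$, first with $G=1$ and then with $G(z)=(e^{bzQ_a}\psi_u)(\theta_a)$. By (4),
$$\mathbb E[x'_u\mid\theta]=\rho x^*_u,\qquad\mathbb E[\psi_u(\theta'_a)x'_u\mid\theta]=\rho\,\theta_ux_u^*.$$
Convexity and $h_u(0)=0$ give $\mathbb E[h_u(x'_u)\mid\theta]\le\rho h_u(x_u^*)$.

Evaluating the maximum in (3) at the profile $\theta'$ with the dispatch $x'$ shows that its expectation is at least $\rho\,\mathrm{FB}$. Dividing by $1-b$ proves the claim. ■

## VI. TRUTHFUL POWER MARKETS

### A. Welfare and subsidy versus topology

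*Theorem 6.1:* For every $\mathfrak G$ and $y$, with $\kappa=\kappa(\mathfrak G,y)$, the following hold:

(1) $\kappa^{-3/2}e^{-\kappa-1}\le\mathrm{eff}(\mathfrak G,y)\le\kappa e^{1-\kappa}$;

(2) $\mathrm{sub}(\mathfrak G,y)=\kappa-1$.

Up to polynomial terms, each additional region that the network ties into a trade divides the welfare guarantee by $e$. It also raises the necessary subsidy by the entire optimal welfare. Both negative statements come from one family of economies.

*Lemma 6.1 (Hard economies):* Let $k=\kappa(\mathfrak G,y)$, let $b\in(0,1)$ be rational, and let $\delta>0$. There are positive limits and an economy, with $h=0$ and one unit per participant, in which $\mathrm{FB}>0$ and every admissible mechanism satisfies
$$(1-b)W+b\,\mathrm{Rev}\le(e^{-bk}+\delta)\,\mathrm{FB}.\tag{6}$$

*Proof:* Take a rigid pair $(K,Z)$ with $|K|=k$, and let $(w^\circ,f^\circ)$ span $\mathcal S(K,Z)$. At each $i\in K$ place one unit, with sign $\sigma_i=\operatorname{sgn}w_i^\circ$ and capacity $\bar x_i=|w_i^\circ|$. Give the links of $Z$ the limit $\epsilon$, and the other links any limits $t_e>|f_e^\circ|$. As $\epsilon\downarrow0$, the feasible sets decrease to the segment from $0$ to $\bar x$.

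Choose positive integers $d$ and $V$ with $bdk$ an integer, and put $q=1+1/d$. Participant $i$ privately knows $\ell_i\in\{0,\dots,V\}$, where $\Pr(\ell_i\le j)=q^{j-V}$. Its coefficient is
$$\theta_i=-\sigma_i\lambda+(V/k-\ell_i)/\bar x_i,$$
where the constant $\lambda$ is large enough to give the required signs. With $\xi_i=x_i/\bar x_i$, the welfare of a balanced dispatch is $\sum_i(V/k-\ell_i)\xi_i$.

Index types by $\ell_i$. By (1), $U_i(j-1)\ge U_i(j)+\mathbb E[\xi_i\mid\ell_i=j]$ and $U_i(V)\ge0$. Since $\Pr(\ell_i<j)=d\Pr(\ell_i=j)$ for $j\ge1$, summation gives $\mathbb EU_i\ge d\,\mathbb E[\xi_i\mathbf 1\{\ell_i\ge1\}]$. By (2),
$$(1-b)W+b\,\mathrm{Rev}\le\mathbb E\max_{x\in\mathcal X}\sum_i\big[\theta_ix_i-bd\,\mathbf 1\{\ell_i\ge1\}\xi_i\big].\tag{7}$$

Let $S=\sum_i\ell_i$ and $N=|\{i:\ell_i\ge1\}|$. As $\epsilon\downarrow0$, the right side of (7) tends to $D=\mathbb E(V-S-bdN)_+$. For every $\epsilon$, we have $\mathrm{FB}\ge F=\mathbb E(V-S)_+>0$.

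For $1\le j\le V$,
$$\Pr(S=j,N=k)=q^{j-kV}(1-1/q)^k\binom{j-1}{k-1},$$
while $\Pr(S=j,N<k)\le q^{j-kV}k(V+1)^{k-2}$ for $0\le j\le V$. Divide $D$ and $F$ by $q^{V-kV}(1-1/q)^kV^{k-1}/(k-1)!$, and put $s=V-j$. As $V\to\infty$ with $d$ fixed, dominated convergence gives
$$\frac DF\to\frac{\sum_{s\ge0}(s-bdk)_+q^{-s}}{\sum_{s\ge0}sq^{-s}}=(1+1/d)^{-bdk}.$$
This tends to $e^{-bk}$ as $d\to\infty$. Choosing $d$, then $V$, and then $\epsilon$ proves (6). ■

*Proof of Theorem 6.1:* (1) The lower bound follows from Lemma 5.1 and Proposition 5.1. For the upper bound, use (6) with $\mathrm{Rev}\ge0$ and $b=1-1/\kappa$, and let $\delta\to0$.

(2) If $W=\mathrm{FB}$, then (6) gives $-\mathrm{Rev}/\mathrm{FB}\ge(1-b-e^{-b\kappa}-\delta)/b$. Letting $\delta\to0$ and then $b\to0$ shows that $\mathrm{sub}\ge\kappa-1$.

For the converse, fix a type profile with optimal dispatch $x^*$ and welfare $W^*$. Let $W^*_{-a}$ be the optimal welfare when the units of $a$ are held at zero. The VCG mechanism selects $x^*$ and leaves participant $a$ the net payoff $W^*-W^*_{-a}\ge0$. It is truthful in dominant strategies.

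Write $x^*=\sum_jx^j$ as in the first part of Lemma 5.1, and define
$$s_j=\sum_{u:\,x_u^*>0}\frac{x_u^j}{x_u^*}\,v_u(x_u^*),\qquad\text{so that }\sum_js_j=W^*.$$
Every subfamily of the $x^j$ has a feasible sum. By concavity, its welfare is at least the sum of the corresponding $s_j$. Omitting one term shows that $s_j\ge0$. Omitting the terms that involve $a$ shows that $W^*-W^*_{-a}$ is at most the sum of their $s_j$.

Each term involves at most $\kappa$ participants. The deficit therefore satisfies
$$\sum_a(W^*-W^*_{-a})-W^*\le(\kappa-1)W^*.\qquad■$$

The last bound holds at every type profile, even if the entire concave curves $v_u$ are private.

*Corollary 6.1 (Meshed networks):* If $\mathfrak G$ is 2-connected, then for almost all $y$,
$$\mathrm{eff}(\mathfrak G,y)=e^{-\Theta(\nu(\mathfrak G))},\qquad\mathrm{sub}(\mathfrak G,y)=\Theta(\nu(\mathfrak G)),$$
with absolute constants. If, in addition, all degrees are at least three, then $\mathrm{eff}(\mathfrak G,y)\le ne^{1-n/8}$.

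*Proof:* Combine Proposition 4.1 with Theorems 4.1 and 6.1. ■

*Remark 6.1:* The voltage law is responsible for this loss. If link flows could be chosen freely, the proof of Lemma 5.1 would make $\mathcal X$ $(2,1)$-decomposable. Every graph would then have $\mathrm{eff}\ge1/4$ and $\mathrm{sub}\le1$.

*Remark 6.2:* The exponential loss does not require efficient trade to be rare. In the proof of Lemma 6.1, let each $\ell_i$ be a fair bit and take $V=3k/4$. Trade is then efficient with probability at least $1-e^{-k/8}$, and $\mathrm{FB}\ge k/4$. Inequality (7) holds with $d=1$. With $b=2/3$, it gives $\mathrm{SB}/3\le\mathbb E(3k/4-5S/3)_++o(1)$ as $\epsilon\to0$. Hoeffding's inequality yields $\mathrm{SB}/\mathrm{FB}\le9e^{-k/200}+o(1)$.

### B. Networks of identical lines

Lemma 6.1 uses some very weak lines. We now determine what remains when all lines are alike.

*Theorem 6.2:* The following hold:

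(1) every network with finite limits has $\mathrm{eff}(\mathfrak G,y,t)\ge1/(4\sqrt\Lambda)$, which is $1/(4\sqrt m)$ for identical lines;

(2) for every $m$, some planar network of $m$ lines with $y_e=t_e=1$ has $\mathrm{eff}(\mathfrak G,y,t)\le10^4/\sqrt m$.

In the example, cheap power can cross a corridor only if certain *relief* generators run. Each further doubling of the transfer makes a new group of them indispensable.

*Proof:* (1) Combine Lemma 5.1 with Proposition 5.1 for $k=2$.

(2) *The network.* An *$A\times H$ bundle* consists of $A$ internally disjoint paths of $H$ links between two nodes. Its admittance is $A/H$.

Let $p\ge0$ and $X=2^{p+2}$. For $0\le i\le p$, put $X_i=2^{-i}X$ and $n_i=4(i+1)(i+2)$, and set $X_{p+1}=0$. Then
$$\sum_i\frac1{n_i}\le\frac14,\qquad\sum_in_i2^{-i}\le64,\qquad\sum_in_i4^{-i}\le19.\tag{8}$$

Take nodes $o_0,\dots,o_{p+1}$, and join $o_i$ to $o_{i+1}$ by an $X\times(X_i-X_{i+1})$ bundle. For each $i\le p$, add $n_i$ relief nodes of *level* $i$. Join each of them to $o_i$ by a single link, and to $o_{p+1}$ by an $X_i\times X_i$ bundle. The graph is planar. By (8) and $X_i\ge4$, it has at most $22X^2$ links.

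*The economy.* Each unit is a separate participant.

- A generator at $o_0$ has capacity $X$ and known cost $0$. Its output is $x_0$.
- Each relief node of level $i$ has a generator of capacity $X_i$. Its unit cost is $1+H_i$ with probability $1/n_i$, where $H_i=2^{i+1}/n_i$, and is $1$ otherwise. In the former case we call it *expensive*.
- A load at $o_{p+1}$ has known unit value $1$, and its capacity equals the total generating capacity.

Write $i(u)$ for the level of a relief generator $u$. The welfare is $x_0-\sum_{u\text{ expensive}}H_{i(u)}x_u$.

Running all units at capacity is feasible. Indeed, give $o_i$ and the relief nodes of level $i$ the phase $X_i$. Each bundle link then carries one unit, and the single links carry none. Hence
$$\mathrm{FB}\ge X-\sum_iH_iX_i=X-2X\sum_i\frac1{n_i}\ge\frac X2.$$

*The need for relief.* Take any feasible dispatch, with phase zero at $o_{p+1}$. Let $f_u\in[-1,1]$ be the flow from $o_{i(u)}$ to the relief node $u$. The corridor from $o_i$ to $o_{p+1}$ has admittance $2^i$. By superposition and (8),
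$$\phi_{o_i}=2^{-i}x_0-\sum_uf_u\,2^{-\max\{i,\,i(u)\}}\ge2^{-i}x_0-64.$$
At a relief node we have $\phi_u=\phi_{o_{i(u)}}-f_u$ and $x_u+f_u=\phi_u$. Therefore
$$x_u\ge2^{-i(u)}x_0-66.\tag{9}$$

*Incentives.* By (1), a relief generator of level $i$ has
$$\mathbb EU_u\ge(n_i-1)H_i\,\mathbb E[x_u\mathbf 1\{u\text{ expensive}\}].$$
Since $n_iH_i=2^{i+1}$, equation (2) gives
$$W+\mathrm{Rev}\le\mathbb E\max_{x\in\mathcal X}\Big[2x_0-\sum_{u\text{ expensive}}2^{i(u)+1}x_u\Big].\tag{10}$$

If level $i$ contains an expensive generator, then (9) bounds the maximum by $132\cdot2^i$. If no level does, the maximum is at most $2X$. The levels are independent, and each lacks an expensive generator with probability at most $1/e$. Conditioning on the first level that contains one,
$$W+\mathrm{Rev}\le132\sum_{i\ge0}(2/e)^i+2Xe^{-p-1}<503.$$
Thus $\mathrm{SB}/\mathrm{FB}\le1006/X$.

For $m\ge352$, take the largest $X=2^{p+2}$ with $22X^2\le m$, and add pendant links until there are $m$ links. Then $X>\sqrt{m/88}$, so the ratio is below $9500/\sqrt m$. For smaller $m$ the claim is trivial. ■

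### C. Transmission losses

Consider the AC model with unit voltage magnitudes and fixed conductances $g_{ij}\ge0$:
$$w_i=\sum_{j:(ij)\in\mathcal L}\big[y_{ij}\sin(\phi_i-\phi_j)+g_{ij}(1-\cos(\phi_i-\phi_j))\big],\qquad|\phi_i-\phi_j|\le t_{ij}/y_{ij}.$$

*Proposition 6.1 (Lossy AC networks):* In this model, $\mathrm{eff}(\mathfrak G,y)\le\kappa e^{1-\kappa}$ and $\mathrm{sub}(\mathfrak G,y)\ge\kappa-1$, where $\kappa$ is the DC trade order. Theorem 6.2(2) also holds, with a sufficiently small common limit in place of $t_e=1$.

*Proof:* Take either of the two constructions, with finite limits. Multiply all limits and capacities by $\varepsilon$, and measure powers and phases in units of $\varepsilon$. The rescaled injections are smooth in $(\varepsilon,\phi)$ and equal the DC injections at $\varepsilon=0$. Since the rescaled phase differences are bounded, every limit point of rescaled feasible dispatches as $\varepsilon\to0$ lies in $\mathcal X$.

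The lower bounds on $\mathbb EU_a$ used for (7) and (10) rely only on (1), so they hold for random AC dispatches. They bound the left sides of (7) and (10) by expected maxima of linear functions over the AC feasible set. As $\varepsilon\to0$, the upper limits of these maxima are at most their DC values.

The lower bounds on $\mathrm{FB}$ use only the dispatches $0$ and $\bar x$. For $0<\xi<1$, all limits and capacities are slack at $\xi\bar x$. The grounded Laplacian is invertible. For small $\varepsilon$, the implicit function theorem therefore gives an AC solution with the same injections at all nodes except that of one load, whose level changes by $O(\varepsilon)$. Letting $\varepsilon\to0$ and then $\xi\to1$ recovers the DC lower bounds on $\mathrm{FB}$. Hence (6) and the estimate in Theorem 6.2(2) hold up to an arbitrarily small error. ■

## VII. CONCLUSIONS AND FUTURE WORK

Under DC power flow and independent private coefficients, the worst-case cost of truthful revelation is determined by the trade order. It fixes the necessary subsidy exactly and the attainable welfare up to a polynomial factor. On every 2-connected graph with generic admittances it is proportional to the number of junctions and chains, so no pricing rule gives a voluntary, self-financing market a guarantee independent of the size of the grid. Requiring identical lines improves the worst case to the order $m^{-1/2}$, and no further.

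These are worst-case results, and the welfare guarantees are obtained by duality for known priors. It remains open to close the factor of order $\kappa^{5/2}$ in Theorem 6.1(1), to reduce the large constant in Theorem 6.2(2), and to extend the welfare guarantees to private curvatures. We also do not know whether the full square lattice of identical lines admits a constant guarantee.
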